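# Dead-zone Residual Estimation and the Price of Unknown Coverage in Offline Q-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-selection uses held-out transitions to choose one of several Q-function estimates for off-policy evaluation. Miyaguchi (2026) bounds its error by the $L^2$-norm of the importance weight times the smallest $L^2$-Bellman residual, plus a remainder, and leaves severer distribution shift open. Every Hölder exponent $p$ gives an analogous benchmark $\mathrm{OPT}_p$, and the best $p$ depends on the unknown weight. We determine how far one selector can compete with all of these benchmarks.

We assume i.i.d. transitions, bounded candidates with known value estimates, and a dual model of finite complexity that is realizable or complete. Up to a vanishing remainder, our selector attains $\mathrm{OPT}_2$ with constant one and, simultaneously, $O(\mathrm{OPT}_p^{p/2})$ for every $p\in(1,2)$. Under completeness, no method that keeps the $L^2$ guarantee can improve the exponent $p/2$. More generally, we characterize all simultaneously attainable exponents. The maximal choices form a one-parameter family, and no method attains two different benchmarks up to constant factors.

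## 1 INTRODUCTION

Value-based off-policy evaluation (OPE) produces a different Q-function for each hyperparameter setting. A fully offline pipeline must choose among them without further interaction. The Duality-based Residual Estimator (DRE) of Miyaguchi (2026) does so by estimating each candidate's $L^2$-Bellman residual, and it tunes its own dual model automatically.

One choice remains untuned: the norm. The $L^2$-residual suits an importance weight $w$ with a moderate second moment. If $w$ has heavier tails, a large residual on a rare set matters more. For every $p\in(1,\infty]$ with conjugate exponent $p'$, some candidate has normalized error at most

$$\mathrm{OPT}_p=\|w\|_p\min_q\|\Delta_q\|_{p'},$$

where $\Delta_q$ is the normalized Bellman residual. Different exponents favor different candidates, and $w$ is unknown.

We show exactly how much of this choice can be automated. Under the assumptions in the abstract, our results are as follows.

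1. For any *anchor* $p_0\in(1,\infty]$, we give a selector that attains $\mathrm{OPT}_{p_0}$ with constant one. For all $p$ at once, it also attains $24\,\mathrm{OPT}_p^{\theta_{p_0}(p)}$, where
$$\theta_{p_0}(p):=\frac1{1+|1-p_0'/p'|}.\tag{1}$$
Both bounds hold up to a vanishing remainder. With anchor $2$, a square-root bound holds without any moment assumption on $w$.

2. Under completeness, a family of exponents is attainable if and only if it lies below one of the curves (1). Moreover, among methods that keep the anchor's guarantee, the leading term of our oracle inequality is optimal up to constants for every prescribed law of the weight and of the residual.

3. For finite dual models $\mathcal F$ and $p\le p_0\le2$, the remainder is of order $\|w\|_p\{\ln(m|\mathcal F|)/m\}^{1/p'}$, at fixed confidence and number of candidates. Here $m$ is the validation sample size. This rate is minimax optimal at a fixed discount factor when $|\mathcal F|\ge m$.

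The method rests on a Bellman residual with a *dead zone* of width $\tau$. With $\alpha=p_0'$, its dual representation is

$$\frac1\alpha\big\|(|\Delta_q|-\tau)_+\big\|_\alpha^\alpha=\sup_{\|f\|_\infty\le1}\mathbb E\Big[f\Delta_q-\tau|f|-\frac{|f|^{p_0}}{p_0}\Big].\tag{2}$$

The last term is read as zero when $p_0=\infty$. Ignoring residuals below $\tau$ costs at most $\tau$ under any coverage, because $w$ has mean one. This known cost makes $\tau$ tunable offline.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 poses our questions. Sections 5 and 6 give the method and the results, and Section 7 concludes. Full proofs are in the appendices.

## 2 PREVIOUS WORK

Bellman-residual validation through auxiliary regression was studied by Antos et al. (2008) and Farahmand and Szepesvári (2011). For $\tau=0$ and $p_0=2$, Eq. (2) reduces to the debiased objective of the former. Tournament methods (Zhang and Jiang, 2021; Liu et al., 2025; van der Laan et al., 2026) avoid a separate dual model. They instead need stronger coverage, matrix conditioning, coercivity, or an estimate of the weight.

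The closest work is Miyaguchi (2026). We adopt its benchmark, its "realizable or complete" condition, and its use of lower confidence bounds in a sandwich inequality. Table 1 compares the guarantees.

Hölder pairs of weights and residuals appear in error propagation analyses (Scherrer et al., 2015). Mehrabi and Wager (2024) treat heavy-tailed weights in OPE with truncated doubly robust estimators. Amortila et al. (2023) find optimal approximation factors for linear OPE in fixed norms. Lee et al. (2022) show that model selection for batch policy optimization cannot balance approximation, complexity and coverage at once. To our knowledge, the cost of competing with several residual norms simultaneously has not been determined.

Several of our ingredients are borrowed:

- The dead zone is the insensitive loss of Vapnik (1995). Amortila et al. (2024) use a related filtering of small discrepancies to keep uniform misspecification from being amplified by covariate shift.
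- The width is tuned by the method of Lepski (1990), which Su et al. (2020) applied to OPE.
- The lower bounds use the planted subsets and uncovered states of Foster et al. (2022). They follow the constrained-risk viewpoint of Brown and Low (1996).

**Table 1: Guarantees for a finite dual model that is realizable or complete.** Here $\varepsilon$ is $\sqrt{\ln|\mathcal F|/m}$ up to logarithmic terms. The quantities $K$ and $\mathrm{OPT}_*$ are defined in Sections 3 and 4.

| Method | Coverage | Leading term | Order of remainder |
|---|---|---|---|
| DRE (Miyaguchi, 2026) | $p=2$ | $\mathrm{OPT}_2$ | $\Vert w\Vert_2\Vert\mathcal F\Vert_\infty\varepsilon$ |
| Ours, anchor $2$ | $p=2$ | $\mathrm{OPT}_2$ | $\Vert w\Vert_2\,\varepsilon$ |
| (same selector) | $1<p<2$ | $24\,\mathrm{OPT}_p^{p/2}$ | $\Vert w\Vert_p\,\varepsilon^{2/p'}$ |
| (same selector) | $p>2$ | $24\,\mathrm{OPT}_p^{p'/2}$ | $\Vert w\Vert_p\,\varepsilon$ |
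| (same selector) | no moment assumed | $34\,\mathrm{OPT}_*^{1/2}$ | $K(\varepsilon)$ |

## 3 PRELIMINARIES

### 3.1 Definitions

**Environment and data.** Consider a Markov decision process with rewards in $[-1,1]$, initial distribution $p_1$ and discount factor $\gamma$. Put $H:=1/(1-\gamma)$. The target policy $\pi$ has value $J^\pi$, Q-function $q^\pi$, Bellman operator $\mathcal B^\pi$, and discounted occupancy measure $\mu^\pi$ of total mass $H$.

The validation data are $m$ i.i.d. transitions $z=(s,a,r,s')$ with $x=(s,a)\sim\mu_{\rm b}$. Norms and inner products refer to $\mu_{\rm b}$, and $\widehat{\mathbb E}$ is the sample mean. A finite set $\widehat{\mathcal Q}$ of candidates is fixed independently of these data. Candidate $q$ estimates $J^\pi$ by $\mathscr J_Q(q):=\mathbb E_{s\sim p_1,a\sim\pi(s)}[q(s,a)]$.

**Normalization.** Define

$$w:=\frac1H\frac{{\rm d}\mu^\pi}{{\rm d}\mu_{\rm b}},\qquad \Delta_q:=\frac{q-\mathcal B^\pi q}{1+2H},\qquad e_q(z):=\frac{q(s,a)-r-\gamma\,\mathbb E_{a'\sim\pi(s')}[q(s',a')]}{1+2H}.$$

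Then $\mathbb E[w]=1$ and $\mathbb E[e_q\mid x]=\Delta_q(x)$. Let $j(q)$ and $j^\pi$ denote $\mathscr J_Q(q)$ and $J^\pi$ divided by $H(1+2H)$. The standard error identity (Miyaguchi, 2026, Lemma C.1) becomes

$$j(q)-j^\pi=\langle w,\Delta_q\rangle.\tag{3}$$

**Residual and coverage profiles.** Fix an anchor $p_0\in(1,\infty]$ and let $\alpha:=p_0'\in[1,\infty)$. Define

$$R_\tau(q):=\big\|(|\Delta_q|-\tau)_+\big\|_\alpha,\qquad K(t):=\sup\{\langle w,h\rangle:\ 0\le h\le1,\ \|h\|_\alpha\le t\}.$$

The function $K$ is the dual form of Peetre's K-functional of $w$ (Bennett and Sharpley, 1988). It is nondecreasing and concave, with $K(0)=0$. It is therefore subadditive, and $K(ct)\le cK(t)$ for $c\ge1$. Constant test functions and Hölder's inequality give

$$\min\{t,1\}\le K(t)\le\|w\|_p\,t^{\min\{1,\alpha/p'\}}\qquad(1<p\le\infty).\tag{4}$$

Since $w$ is integrable, $K(t)\to0$ as $t\to0$, even if $\|w\|_p=\infty$ for all $p>1$.

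### 3.2 Assumptions

**Assumption 3.1.** *$\mu^\pi\ll\mu_{\rm b}$.*

**Assumption 3.2.** *$\|q\|_\infty\le H$ for all $q\in\widehat{\mathcal Q}$.*

The second assumption implies $|e_q|\le1$, $|\Delta_q|\le1$ and $|j(q)-j^\pi|\le1/H$. We take measurability of suprema over function classes for granted.

## 4 PROBLEM FORMULATION

**Benchmarks.** Whenever $\|w\|_p<\infty$, Eq. (3) shows that some candidate has error at most $\mathrm{OPT}_p$. A sharper benchmark is

$$\mathrm{OPT}_*:=\min_{q\in\widehat{\mathcal Q}}\int_0^1w^*(t)\,\Delta_q^*(t)\,{\rm d}t,$$

where a star on a function denotes the decreasing rearrangement of its absolute value. It is always finite, and it is at most $\mathrm{OPT}_p$ for every $p$.

**Dual models.** For a class $\mathcal F$ of real functions of $x$, let $\operatorname{cone}(\mathcal F):=\{cf:c\in\mathbb R,\ f\in\mathcal F\}$. We call $\mathcal F$ *realizable* if this cone contains $w$, and *complete* if it contains every $\Delta_q$.

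**Access to value estimates.** The selectors of Miyaguchi (2026) receive neither $p_1$ nor the numbers $j(q)$. We call such selectors *value-blind*. They cannot adapt to heavier tails at all (see Section B for the proof).

**Proposition 4.1.** *Fix $\gamma$, $p\in(1,2)$, $\kappa\ge1$ and $\zeta>0$. There are $\epsilon>0$ and two instances that differ only in $p_1$ and share a realizable and complete model of size three, with the following property. Suppose a value-blind selector has error at most $\kappa\,\mathrm{OPT}_2+\|w\|_2\epsilon$ with probability at least $2/3$ on the first instance. Then, on the second, its unnormalized error equals $H$ with probability at least $2/3$, although $\mathrm{OPT}_p\le\zeta$.*

We therefore let selectors read the numbers $j(q)$, which an OPE pipeline can already compute.

**Adaptation.** Our lower bounds on adaptation use a very favorable class of instances. A *complete pair* is an instance with two candidates whose dual model consists of their two exact residuals. An *estimator* may output any real number $\widehat j$. It may use the data, $\widehat{\mathcal Q}$, $\mathcal F$, $\pi$, $\gamma$, $p_1$, and even $\mu_{\rm b}$.

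**Definition 4.1 (attainable exponents).** *Fix $\gamma$ and a nonempty set $P\subseteq(1,\infty]$. A function $\theta:P\to(0,1]$ is attainable if there are estimators $(\widehat j_m)_m$, constants $C_p<\infty$ and sequences $\epsilon_{p,m}\to0$ such that*

$$\mathbb P\Big\{|\widehat j_m-j^\pi|\le C_p\,\mathrm{OPT}_p^{\theta(p)}+\|w\|_p\,\epsilon_{p,m}\Big\}\ge\frac23$$

*for every $p\in P$, every $m$, and every complete pair with $\|w\|_p<\infty$.*

The probably approximately correct (PAC) guarantee of Miyaguchi (2026) has the form $P=\{2\}$, $\theta(2)=1$.

**Question 4.1.** *If a method keeps the guarantee at one exponent, how accurate can it be under other coverage?*

**Question 4.2.** *Which functions $\theta$ are attainable?*

**Question 4.3.** *How fast can the remainder decay when $p\le2$?*

## 5 METHOD

The Dead-Zone Selector (DZS) has two steps. The first computes a proxy $\widehat R_\tau(q)$ for $R_\tau(q)$ at each width in

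$$T:=\{0\}\cup\{2^{-i}:i=0,1,\dots,\lfloor\log_2m\rfloor\}.$$

The second chooses a width. Like DRE, the method accepts a finite list of dual models $\{\mathcal F_\xi:\xi\in\Xi\}$.

**Algorithm 1: Dead-Zone Selector**

1. For each $\tau\in T$, choose $q_\tau\in\arg\min_{q\in\widehat{\mathcal Q}}\widehat R_\tau(q)$ and set $\rho_\tau:=\widehat R_\tau(q_\tau)$.
2. Let $T':=\{0\}\cup\{\tau\in T:\rho_\tau\le\rho_0/2\}$.
3. Let $\widehat\tau$ be the smallest $\tau\in T'$ such that $|j(q_\tau)-j(q_{\tau'})|\le4\tau'$ for all larger $\tau'\in T'$.
4. Return $\widehat q:=q_{\widehat\tau}$.

### 5.1 First Step: Residual Proxies

We measure model complexity in a scale-free way, because a model containing a heavy-tailed weight may be unbounded.

Let $\mathscr H_m(\mathcal F)$ be the logarithm of the largest number of vectors $(\operatorname{sgn}(u(x_i)-t_i))_{i\le4m^2}$ generated by $u\in\operatorname{cone}(\mathcal F)$. The maximum is over all points $x_i$ and thresholds $t_i$. For finite models, $\mathscr H_m(\mathcal F)\le\ln|\mathcal F|+\ln(8m^2+1)$. If the cone has pseudo-dimension $V$, Sauer's lemma gives $\mathscr H_m(\mathcal F)\le2V\ln(4m^2+1)$.

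For a confidence level $\delta\in(0,1)$, put

$$\delta':=\frac{\delta}{3|\widehat{\mathcal Q}||\Xi||T|},\qquad \varepsilon_\xi:=\sqrt{\frac{\mathscr H_m(\mathcal F_\xi)+\ln(20/\delta')}{m}}.$$

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Define

$$\psi_\tau(t):=\operatorname{sgn}(t)\,(|\operatorname{clip}t|-\tau)^{\alpha-1}\quad\text{if }|\operatorname{clip}t|>\tau,$$

and $\psi_\tau(t):=0$ otherwise. The test functions and the objective are

$$\mathcal G_{\xi,\tau}:=\{\psi_\tau\circ u,\ \operatorname{clip}\circ\,u:\ u\in\operatorname{cone}(\mathcal F_\xi)\},\qquad \ell_{q,\tau,f}:=fe_q-\tau|f|-\frac{|f|^{p_0}}{p_0}.$$

The proxy is a lower confidence bound based on Eq. (2):

$$\widehat R_\tau(q)^\alpha:=\alpha\max_{\xi\in\Xi}\ \sup_{f\in\mathcal G_{\xi,\tau}}\Big[\widehat{\mathbb E}\,\ell_{q,\tau,f}-100\Big(\varepsilon_\xi\sqrt{\widehat{\mathbb E}f^2}+\varepsilon_\xi^2\Big)\Big]_+.\tag{5}$$

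We assume that this maximization is carried out exactly, and make no claim about its computational cost.

### 5.2 Second Step: Choice of Width

The error of $q_\tau$ has a known part $\tau$ and an unknown part that shrinks as $\tau$ grows. Line 3 of Algorithm 1 balances them by Lepski's rule. It is well defined because the largest element of $T'$ always qualifies.

Line 2 admits a positive width only if it at least halves the best score. This preserves the leading constant one at the anchor.

## 6 RESULTS

**Definition 6.1 (approximation errors and remainder).** *Let*

$$\mathscr E^{\rm R}(\mathcal F):=\inf_{u\in\operatorname{cone}(\mathcal F)}\|u-w\|_1,\qquad \mathscr E^{\rm C}(\mathcal F):=\max_{q\in\widehat{\mathcal Q}}\ \inf_{u\in\operatorname{cone}(\mathcal F)}\|u-\Delta_q\|_\alpha.$$

*With $\bar\varepsilon_\xi:=\varepsilon_\xi^{\min\{1,2/\alpha\}}$, the remainder is*

$$S:=500\,\alpha\min_{\xi\in\Xi}\Big[K(\bar\varepsilon_\xi)+\min\big\{\mathscr E^{\rm R}(\mathcal F_\xi),\,K(\mathscr E^{\rm C}(\mathcal F_\xi))\big\}\Big].$$

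*Remark 6.1.* If $\mathcal F_\xi$ is realizable or complete, Eq. (4) gives, for all $p$,

$$S\le500\,\alpha\,K(\bar\varepsilon_\xi)\le500\,\alpha\,\|w\|_p\,\bar\varepsilon_\xi^{\,\min\{1,\alpha/p'\}}.\tag{6}$$

**Theorem 6.1.** *Suppose Assumptions 3.1 and 3.2 hold and $m\ge16$. With probability at least $1-\delta$, DZS satisfies*

$$|j(\widehat q)-j^\pi|\le12\min_{q\in\widehat{\mathcal Q}}\ \inf_{\tau\ge0}\big\{\tau+K(R_\tau(q))\big\}+12S\tag{7}$$

*and, if $\|w\|_{p_0}<\infty$,*

$$|j(\widehat q)-j^\pi|\le\mathrm{OPT}_{p_0}+2S.\tag{8}$$

A proof sketch is in Section 6.2. All results of this section are proved in Section C.

### 6.1 Answers to Research Questions

**Question 4.1.** Evaluating Eq. (7) gives the following bounds.

**Corollary 6.1.** *On the event of Theorem 6.1, simultaneously for all $p\in(1,\infty]$ with $\|w\|_p<\infty$,*

$$|j(\widehat q)-j^\pi|\le24\,\mathrm{OPT}_p^{\theta_{p_0}(p)}+12S.$$

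*For $p_0=2$, the exponent is $\min\{p,p'\}/2$, and in addition*

$$|j(\widehat q)-j^\pi|\le34\sqrt{\mathrm{OPT}_*}+12S.$$

The next theorem shows that the leading term of Eq. (7) is unavoidable, whatever the shapes of the two profiles.

**Theorem 6.2.** *Fix $\gamma\in[1/2,1)$, an anchor $p_0$, a constant $\kappa\ge1$ and a sample size $m$. Let $w^\circ\ge0$ with mean one and $\Delta^\circ\in[-1,1]$ be arbitrary random variables, with profiles $K^\circ$ and $R^\circ_\tau$. Put*

$$G:=\min\Big\{\frac13\inf_{\tau\ge0}\{\tau+K^\circ(R_\tau^\circ)\},\ \frac1H\Big\},$$

*and assume $G>0$. Let $\epsilon\le\min\{G,R_G^\circ\}/2000$. Suppose an estimator has error at most $\kappa\,\mathrm{OPT}_{p_0}+\|w\|_{p_0}\epsilon$ with probability at least $2/3$ on every complete pair with $\|w\|_{p_0}<\infty$.*

*Then there is a complete pair on which:*

1. *$K(t)\le502\,\kappa\,K^\circ(t)$ for all $t$;*
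2. *some candidate $q$ satisfies $R_\tau(q)\le R_\tau^\circ$ for all $\tau$;*
3. *the estimator's error is at least $G/40$ with probability greater than $1/2$.*

On any instance with properties 1 and 2, DZS has error $O(\kappa G+S)$. This follows from Eq. (7) and the trivial bound $1/H$. The leading terms therefore match up to a factor $O(\kappa)$, uniformly in the horizon, the anchor and both profiles.

**Question 4.2.** One might hope to gain by giving up exponent one at every $p$. The following characterization rules this out.

**Theorem 6.3.** *Fix $\gamma\in[1/2,1)$. A function $\theta:P\to(0,1]$ is attainable if and only if there is $p_0\in(1,\infty]$ such that $\theta(p)\le\theta_{p_0}(p)$ for all $p\in P$. In that case DZS with anchor $p_0$ attains it.*

This has three consequences.

- Exponent one is attainable for at most one $p$, since $\theta_{p_0}(p)=1$ only at $p=p_0$.
- Keeping the $L^2$ guarantee, with any finite constant, forces $\theta(p)\le\min\{p,p'\}/2$.
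- The largest exponent attainable for all $p$ at once is $1/2$, since $\theta_{p_0}(p)\to1/2$ as $p\downarrow1$ for every anchor. As $\mathrm{OPT}_*\le\mathrm{OPT}_p$, the square root in Corollary 6.1 cannot be improved with remainders of the form in Definition 4.1.

**Question 4.3.** For $p\le p_0\le2$, Eq. (6) gives $S=O(\alpha\|w\|_p\varepsilon_\xi^{2/p'})$. The dependence on both $m$ and the model size is necessary.

**Theorem 6.4.** *Fix $\gamma\in[1/2,1)$ and integers $n\ge10$ and $m\ge1$. There is a family of instances that share two candidates and a dual model with $|\mathcal F|\le2^{n+2}$. In every instance, $q^\pi$ is a candidate and $\mathcal F$ is both realizable and complete. For every $p\in(1,\infty]$, an estimator whose error is at most $\|w\|_p\epsilon$ with probability at least $2/3$ throughout this family must have*

$$\epsilon\ge c\min\{1/H,\ (n/m)^{1/p'}\},$$

*where $c>0$ is universal.*

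### 6.2 Proof Sketch of Theorem 6.1

The statistical part is a sandwich inequality that holds at every width.

**Lemma 6.1.** *Under the conditions of Theorem 6.1, with probability at least $1-\delta$, all $q\in\widehat{\mathcal Q}$ and $\tau\in T$ satisfy*

$$\widehat R_\tau(q)\le R_\tau(q),\qquad |j(q)-j^\pi|\le\tau+K(\widehat R_\tau(q))+S.\tag{9}$$

**First inequality.** This follows from Young's inequality and uniform concentration.

**Second inequality.** We exhibit one test function that certifies a large score whenever the error is large. Under completeness it is $\psi_\tau(\Delta_q)$. Under realizability it is a clipped multiple of $w$.

Given Eq. (9), the analysis of Algorithm 1 is deterministic.

## 7 CONCLUSION

Under completeness, the residual norm is a hyperparameter of Q-selection that cannot be tuned away, and Eq. (1) gives the exact price of fixing it. DZS pays that price and no more, provided it can read the candidates' value estimates. Open directions include efficient maximization in Eq. (5) for nonlinear models, and the corresponding frontier for trajectory data.

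## References

Amortila, P., Cao, T., and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*.

Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*.

Antos, A., Szepesvári, C., and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24.

Farahmand, A.-m. and Szepesvári, C. (2011). Model selection in reinforcement learning. *Machine Learning*, 85.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*.

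Lee, J. N., Tucker, G., Nachum, O., and Dai, B. (2022). Model selection in batch policy optimization. In *ICML*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. arXiv:0907.3740.

Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Miyaguchi, K. (2026). Duality-based residual estimation for fully offline value-based reinforcement learning. In *AISTATS*.

Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B., and Geist, M. (2015). Approximate modified policy iteration and its application to the game of Tetris. *JMLR*, 16.

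Su, Y., Srinath, P., and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. In *ICML*.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

Vapnik, V. (1995). *The Nature of Statistical Learning Theory*. Springer.

Zhang, S. and Jiang, N. (2021). Towards hyperparameter-free policy selection for offline reinforcement learning. In *NeurIPS*.

## A ADDITIONAL DISCUSSIONS

### A.1 Comparison with DRE at $p_0=2$

Let $\mathscr E_1$ be the approximation error in Definition 6.1 of Miyaguchi (2026). Since $K(t)\le\|w\|_2t$ and $\|\cdot\|_1\le\|\cdot\|_2$,

$$S\le1000\,\|w\|_2\min_\xi\{\varepsilon_\xi+\mathscr E_1(\mathcal F_\xi)\}.$$

By Eq. (8), DZS is therefore $(1,\epsilon,\delta)$-PAC in the sense of that paper, with $\epsilon=O(H\min_\xi\{\varepsilon_\xi+\mathscr E_1(\mathcal F_\xi)\})$. It keeps the adaptation over $\Xi$ and has no factor $\|\mathcal F_\xi\|_\infty$.

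Our complexity measure differs from the sup-norm entropy used there. For finite models it carries an extra additive $O(\ln m)$.

### A.2 Scope of the Lower Bounds

Theorems 6.2 and 6.3 use complete models. They apply to every method that is valid under the "realizable or complete" condition. They do not apply to methods that require realizability and are given $p_1$, since the weight can then be learned from its flow equation (van der Laan and Kallus, 2026).

As in Miyaguchi (2026), $\mu_{\rm b}$ is an arbitrary distribution. Our instances do not require it to be generated by a behavior policy.

## B PROOF FOR SECTION 4

*Proof of Proposition 4.1.* Take one action, two absorbing states $A$ and $B$, and zero rewards. For $\eta\in(0,1)$, set

$$\mu_{\rm b}(A)=u:=\frac{\eta^2}{8\kappa^2},\qquad q_1\equiv\eta H,\qquad q_2=H\mathbf 1_A,\qquad\mathcal F=\{\mathbf 1_A,\mathbf 1_B,1\}.$$

With $C:=1+2H$, the residuals are $\Delta_{q_1}=\eta/C$ and $\Delta_{q_2}=\mathbf 1_A/C$. Let $\epsilon:=\eta/(4C)$.

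In the first instance, $p_1=\delta_B$. Then $\|w\|_2\le\sqrt2$, so

$$\kappa\,\mathrm{OPT}_2+\|w\|_2\epsilon\le\frac{\eta}{2C}+\frac{\sqrt2\,\eta}{4C}<\frac\eta C.$$

The right side is the error of $q_1$. The selector must therefore return $q_2$ with probability at least $2/3$.

In the second instance, $p_1=\delta_A$. The selector's input has the same law, and $q_2$ has unnormalized error $H$. On the other hand,

$$\mathrm{OPT}_p\le u^{-1/p'}\eta=(8\kappa^2)^{1/p'}\eta^{1-2/p'}.$$

Since $p'>2$, this is at most $\zeta$ for small $\eta$. □

## C PROOFS FOR SECTION 6

### C.1 Proof of Lemma 6.1

We use Theorem 6 of Maurer and Pontil (2009), which reads as follows. Let $\mathcal L$ be a class of $[0,1]$-valued functions and let $m\ge16$. Suppose that, on any $2m$ points, $\mathcal L$ has a sup-norm cover of radius $1/m$ and size at most $\mathcal N$. Put $L=\ln(10\mathcal N/\delta')$. With probability at least $1-\delta'$, every $g\in\mathcal L$ satisfies

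$$\mathbb Eg-\widehat{\mathbb E}g\le\sqrt{18\,\widehat V(g)L/m}+15L/(m-1),$$

where $\widehat V$ is the unbiased sample variance.

#### C.1.1 First Inequality

Fix $q,\tau,\xi$ and write $\ell_f=\ell_{q,\tau,f}$. We have $|\ell_f|\le3|f|$, and $\ell_f$ is $3$-Lipschitz in the value of $f$.

Both $\psi_\tau$ and $\operatorname{clip}$ are nondecreasing maps into $[-1,1]$. For either map, $\lfloor mf(x)\rfloor$ is determined by the signs of $u(x)-t$ at no more than $2m$ fixed thresholds $t$. The class $\{(3-\ell_f)/6:f\in\mathcal G_{\xi,\tau}\}$ thus has $\mathcal N\le2\exp\mathscr H_m(\mathcal F_\xi)$, so that $L\le m\varepsilon_\xi^2$.

The cited theorem now gives, with probability at least $1-\delta'$,

$$\widehat{\mathbb E}\ell_f-\mathbb E\ell_f\le14\,\varepsilon_\xi\sqrt{\widehat{\mathbb E}f^2}+96\,\varepsilon_\xi^2\qquad\text{for all }f\in\mathcal G_{\xi,\tau}.$$

Young's inequality gives $\mathbb E\ell_f\le R_\tau(q)^\alpha/\alpha$. When $p_0=\infty$, this follows directly from $|f|\le1$. On the intersection of these events, Eq. (5) yields $\widehat R_\tau(q)\le R_\tau(q)$.

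#### C.1.2 Construction of a Witness

Fix $\xi$ attaining the minimum in $S$ and drop it from the notation. Fix $q$ and $\tau\in T$, and write $\Delta=\Delta_q$ and $E=|j(q)-j^\pi|$.

We construct a deterministic $f\in\mathcal G_\tau$ and numbers $y\in[0,1]$ and $b\ge0$ such that

$$\|f\|_{p_0}\le y^{\alpha-1},\qquad \mathbb E\ell_f\ge y^\alpha/\alpha-b\,y^{\alpha-1},\tag{10}$$

where $y^0:=1$. We also bound $E$ in terms of $y$. There are two constructions, one for each approximation error.

**Completeness.** Choose $u\in\operatorname{cone}(\mathcal F)$ with $\|u-\Delta\|_\alpha\le b:=\mathscr E^{\rm C}+\bar\varepsilon$. Then $\bar u:=\operatorname{clip}\circ\,u$ also satisfies $\|\bar u-\Delta\|_\alpha\le b$. Put

$$k=(|\bar u|-\tau)_+,\qquad y=\|k\|_\alpha,\qquad f=\psi_\tau\circ u.$$

The first part of Eq. (10) holds by the definition of $\psi_\tau$. The second follows from $\mathbb E\ell_f=y^\alpha/\alpha+\langle f,\Delta-\bar u\rangle$ and Hölder's inequality. By Eq. (3),

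$$E\le\tau+K(R_\tau(q))\le\tau+K(y+b).\tag{11}$$

**Realizability.** Here $b=0$. Choose $u\in\operatorname{cone}(\mathcal F)$ with $\|u-w\|_1\le\zeta:=\mathscr E^{\rm R}+1/m$. Choose $\varsigma\in\{\pm1\}$ with $E=\varsigma\langle w,\Delta\rangle$, and define

$$d:=\varsigma\operatorname{sgn}(u)\Delta-\tau\le1,\qquad Y:=\langle|u|,d\rangle\ge E-\tau-2\zeta.$$

If $Y\le1/m$, take $f=k=0$ and $y=0$.

Otherwise $0<Y-1/m<\|u\|_1$. For $c>0$, let $f=\operatorname{clip}(c\varsigma u)$ and define $k$ as follows.

- If $p_0<\infty$, let $k=|f|^{p_0-1}$.
- If $p_0=\infty$, let $k=\mathbf 1\{c|u|>1\}+\lambda\mathbf 1\{c|u|=1\}$ with $\lambda\in[0,1]$.

The parameters can be chosen so that $\langle|u|,k\rangle=Y-1/m$. In the first case this follows by continuity in $c$. In the second, take $1/c$ to be a quantile of $|u|$ under the finite measure $|u|\mu_{\rm b}$.

Put $y=\|k\|_\alpha$. In both cases $|f|k=k^\alpha$ and $\|f\|_{p_0}\le y^{\alpha-1}$. Moreover,

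$$|f|(d-k)\ge c|u|(d-k).$$

Indeed, equality holds where $c|u|\le1$, and elsewhere $k=1\ge d$ and $|f|<c|u|$. Therefore

$$\mathbb E\ell_f=\frac{y^\alpha}\alpha+\mathbb E\big[|f|(d-k)\big]\ge\frac{y^\alpha}\alpha+\frac cm,$$

which proves Eq. (10).

Whether or not $Y\le1/m$, we have $Y\le\langle|u|,k\rangle+1/m\le K(y)+\zeta+1/m$. Hence

$$E\le\tau+K(y)+3\mathscr E^{\rm R}+4/m.\tag{12}$$

#### C.1.3 Second Inequality

Use the witness corresponding to the smaller approximation term in $S$. Apply Bernstein's inequality to $\ell_f$ and to $f^2$. With probability at least $1-2\delta'$,

$$\widehat{\mathbb E}\ell_f\ge\mathbb E\ell_f-5\varepsilon\|f\|_2-4\varepsilon^2,\qquad\sqrt{\widehat{\mathbb E}f^2}\le\|f\|_2+\varepsilon.$$

Consequently,

$$\widehat R_\tau(q)^\alpha/\alpha\ge\mathbb E\ell_f-210\,(\varepsilon\|f\|_2+\varepsilon^2).\tag{13}$$

Suppose $y\ge\bar\varepsilon$. We claim that $\varepsilon\|f\|_2+\varepsilon^2\le2\bar\varepsilon y^{\alpha-1}$.

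- If $\alpha\le2$, then $\|f\|_2\le\|f\|_{p_0}\le y^{\alpha-1}$ and $\varepsilon=\bar\varepsilon\le y\le y^{\alpha-1}$.
- If $\alpha>2$, then $\|f\|_2^2\le\|f\|_{p_0}^{p_0}\le y^\alpha$ and $\varepsilon=\bar\varepsilon^{\alpha/2}$. Both $\bar\varepsilon^{\alpha/2}y^{\alpha/2}$ and $\bar\varepsilon^\alpha$ are at most $\bar\varepsilon y^{\alpha-1}$.

Eqs. (10) and (13) now give $\widehat R_\tau(q)^\alpha\ge y^{\alpha-1}\{y-\alpha(b+420\bar\varepsilon)\}$. It follows that

$$y\le\widehat R_\tau(q)+\alpha(b+420\bar\varepsilon).$$

This bound also holds trivially when $y<\bar\varepsilon$.

Substitute it into Eq. (11) or Eq. (12), and use the concavity of $K$ and $1/m\le K(\bar\varepsilon)$. The quantity $E-\tau-K(\widehat R_\tau(q))$ is then at most

$$2\alpha K(\mathscr E^{\rm C})+422\,\alpha K(\bar\varepsilon)\qquad\text{or}\qquad3\mathscr E^{\rm R}+424\,\alpha K(\bar\varepsilon),$$

respectively. For the chosen witness, this is at most $S$.

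The total failure probability is at most $|\widehat{\mathcal Q}||T|(|\Xi|+2)\delta'\le\delta$. □

### C.2 Proof of Theorem 6.1

Work on the event of Lemma 6.1. With $E_\tau:=|j(q_\tau)-j^\pi|$, we have $E_\tau\le\tau+K(\rho_\tau)+S$.

**The anchor bound.** Suppose $\widehat\tau>0$, and let $\tau^-$ be its predecessor in $T'$. The width $\tau^-$ fails the test against some $\tau'\in T'$ with $\tau'\ge\widehat\tau$. Thus $4\tau'<E_{\tau^-}+E_{\tau'}$, which gives

$$\begin{aligned}3\widehat\tau&\le K(\rho_0)+K(\rho_0/2)+2S&&\text{if }\tau^-=0,\\ 2\widehat\tau&\le2K(\rho_0/2)+2S&&\text{if }\tau^->0.\end{aligned}$$

Also $E_{\widehat\tau}\le\widehat\tau+K(\rho_0/2)+S$.

Let $W=\|w\|_{p_0}<\infty$. Since $K(t)\le Wt$, both cases give $\widehat\tau\le W\rho_0/2+S$. Hence $E_{\widehat\tau}\le W\rho_0+2S$, which also holds if $\widehat\tau=0$. As $\rho_0\le\min_qR_0(q)$, Eq. (8) follows.

Using only the monotonicity of $K$, the same inequalities give, for any $w$,

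$$E_{\widehat\tau}\le2K(\rho_0)+2S.\tag{14}$$

**The oracle inequality.** Fix $q$ and $\tau\ge0$, and put $t=\tau+K(R_\tau(q))+S$. The claim $E_{\widehat\tau}\le12t$ is trivial if $t>1$. Otherwise, since $t\ge S\ge1/m$, there is $\sigma\in T$ with $t\le\sigma\le2t$.

For all $\tau'\in T$ with $\tau'\ge\sigma$, we have $\rho_{\tau'}\le R_{\tau'}(q)\le R_\tau(q)$. Therefore

$$K(\rho_{\tau'})+S\le t,\qquad E_{\tau'}\le2\tau'.$$

If $\sigma\in T'$, it passes the test, so $\widehat\tau\le\sigma$. Then $E_{\widehat\tau}\le4\sigma+E_\sigma\le12t$.

If $\sigma\notin T'$, then $\rho_0<2\rho_\sigma$. Eq. (14) gives $E_{\widehat\tau}\le4K(\rho_\sigma)+2S\le4t$. This proves Eq. (7). □

### C.3 Proof of Corollary 6.1

**Hölder benchmarks.** Let $q$ attain $O:=\mathrm{OPT}_p$. If $O=0$, take $\tau=0$ in Eq. (7). Otherwise put $g=O^{\theta_{p_0}(p)}$. We show that the infimum in Eq. (7) is at most $2g$.

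If $p'\ge\alpha$, then $R_g(q)^\alpha\le g^{\alpha-p'}\|\Delta_q\|_{p'}^{p'}$. By Eq. (4),

$$K(R_g(q))\le O\,g^{\alpha/p'-1}=g.$$

Take $\tau=g$.

If $p'<\alpha$, let $0\le h\le1$ with $\|h\|_\alpha\le R_0(q)$. Then

$$\mathbb E[h^{p'}\mathbf 1\{h>g\}]\le g^{p'-\alpha}R_0(q)^\alpha\le g^{p'-\alpha}\|\Delta_q\|_{p'}^{p'}.$$

Hence $\langle w,h\rangle\le g+O\,g^{1-\alpha/p'}=2g$. Take $\tau=0$.

**Rearrangement benchmark.** Let $\alpha=2$ and let $q$ attain $O:=\mathrm{OPT}_*$. Define

$$\mathcal W(v)=\int_0^{\min\{v,1\}}w^*,\qquad F(y)=\mu_{\rm b}(|\Delta_q|>y).$$

The function $\mathcal W$ is nondecreasing and concave, and $O=\int_0^1\mathcal W(F(y))\,{\rm d}y$. By the Hardy–Littlewood inequality, $\langle w,h\rangle\le\mathcal W(\|h\|_1)$ whenever $0\le h\le1$.

Fix $\tau\in(0,1]$ and put $v=R_\tau(q)^2/\tau$. If $0\le h\le1$ and $\|h\|_2\le R_\tau(q)$, then $\|h\mathbf 1\{h>\tau\}\|_1\le v$. Thus $K(R_\tau(q))\le\tau+\mathcal W(v)$.

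We claim that $O\ge\tau\mathcal W(v)$. If $F(\tau)\ge v$, this follows by integrating over $y\le\tau$. Otherwise, concavity gives

$$O\ge\frac{\mathcal W(v)}v\int_\tau^1F(y)\,{\rm d}y=\frac{\mathcal W(v)}v\,\mathbb E(|\Delta_q|-\tau)_+\ge\frac{\mathcal W(v)}vR_\tau(q)^2=\tau\mathcal W(v).$$

Since $O\le1$, the infimum in Eq. (7) is at most $\inf_{0<\tau\le1}(2\tau+O/\tau)=2\sqrt{2O}$. Finally, $24\sqrt2<34$. □

### C.4 A Two-branch Construction

A *branch* consists of a probability space $(\Omega_i,\mu_i)$, a probability density $w_i$ on it, a function $d_i:\Omega_i\to[0,1]$, and a mass $u_i\in(0,1]$.

**Lemma C.1.** *Fix $\gamma\in[1/2,1)$ and $m$. Take two branches with $\int w_id_i\,{\rm d}\mu_i=G\in(0,1/H]$ for $i=1,2$. There are two families of complete pairs, called worlds 1 and 2, with the following properties.*

1. *The state space contains $\Omega_1$ and $\Omega_2$, and $\mu_{\rm b}=u_i\mu_i/4$ on $\Omega_i$.*
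2. *$|\Delta_{q_1}|\le d_2\mathbf 1_{\Omega_2}/4$ and $|\Delta_{q_2}|\le d_1\mathbf 1_{\Omega_1}/4$.*
3. *In world $i$, $w\le4w_i/u_i$ on $\Omega_i$ and $w\le2$ elsewhere. In particular,*
$$\|w\|_p\le2+(4/u_i)^{1/p'}\|w_i\|_{L^p(\mu_i)}.$$
4. *Suppose an estimator has error below $G/40$ with probability at least $2/3$ throughout world 2. Then, on some instance of world 1, its error is at least $G/40$ with probability greater than $1/2$.*

*Proof.* There is one action. The states are an initial state $o$, a layer $[M]\times\{0,1\}$ with $M=10m^2$, the two branches, and an isolated absorbing state $\bot$.

A secret $\sigma\in\{0,1\}^M$ gives the layer state $(l,b)$ the label $1+(b\oplus\sigma_l)$. In world $i$, state $o$ moves to a uniformly random state with label $i$. From a state with label $i$, and from any state of $\Omega_i$, the next state is drawn from $w_i\mu_i$. The reward is $HG/2\le1/2$ on $\Omega_2$ and zero elsewhere. Set

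$$\mu_{\rm b}=\tfrac14\big\{\delta_o+\mathrm{Unif}(\text{layer})+u_1\mu_1+u_2\mu_2+(2-u_1-u_2)\delta_\bot\big\}.$$

This gives property 1.

With $V=H^2G/2\le H/2$, define the candidates as follows.

| | $o$ | layer | $\Omega_1$ | $\Omega_2$ | $\bot$ |
|---|---|---|---|---|---|
| $q_1$ | $0$ | $0$ | $0$ | $\frac H2(G-d_2)$ | $0$ |
| $q_2$ | $\gamma^2V$ | $\gamma V$ | $V+\frac H2(d_1-G)$ | $V$ | $0$ |

Both are bounded by $H$. Under either $w_i\mu_i$, the mean of $q_1$ is $0$ and the mean of $q_2$ is $V$. Since $(1-\gamma)V=HG/2$,

$$q_1-\mathcal B^\pi q_1=-\tfrac H2d_2\mathbf 1_{\Omega_2},\qquad q_2-\mathcal B^\pi q_2=\tfrac H2d_1\mathbf 1_{\Omega_1}.$$

This proves property 2. The residuals, and hence the dual model, depend on neither the world nor $\sigma$.

In world $i$, the normalized occupancy has mass $1-\gamma$ at $o$ and mass $\gamma(1-\gamma)$ spread evenly over label $i$. It equals $\gamma^2w_i\mu_i$ on $\Omega_i$. This proves property 3.

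The value is $0$ in world 1 and $\gamma^2V$ in world 2. Since $H\ge2$, the normalized values differ by $\gamma^2HG/(2+4H)\ge G/20$.

Now draw $\sigma$ uniformly. Each transition involves at most one layer state, whose index $l$ is uniform. Apart from the bits $b$, the observed data have the same law in both worlds. If the observed indices are distinct, these bits are uniform and independent of each other and of the remaining data.

The two mixture laws are thus within total variation distance $m^2/M=1/10$. Under the hypothesis of property 4, the estimate lies within $G/40$ of the world-2 value with probability at least $2/3-1/10>1/2$ in the world-1 mixture. Some $\sigma$ then witnesses property 4. □

### C.5 Proof of Theorem 6.2

Let $(\Omega,\mu^\circ)$ carry $w^\circ$ and $\Delta^\circ$. Norms of functions on $\Omega$ refer to $\mu^\circ$. Put $N=R_G^\circ$ and $N_0=\min\{G,N\}$. The definition of $G$ gives $K^\circ(N)\ge2G$, so $N>0$.

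**Branch 1.** There is $h:\Omega\to[0,1]$ with $\int w^\circ h\,{\rm d}\mu^\circ=G$ and $\|h\|_\alpha\le N_0$. If $G\le N$, take $h\equiv G$. Otherwise, scale down a near-maximizer in the definition of $K^\circ(N)$. Take

$$(\Omega_1,\mu_1,w_1,d_1)=(\Omega,\mu^\circ,w^\circ,h),\qquad u_1=4(500\kappa)^{-\alpha}.$$

**Branch 2.** Let $k=(|\Delta^\circ|-G)_+$, and let $v$ be the probability density proportional to $k^{\alpha-1}\mathbf 1\{k>0\}$. Equality in Hölder's inequality gives

$$\int v|\Delta^\circ|\,{\rm d}\mu^\circ=G+\|v\|_{p_0}N.$$

Let $\Omega_2$ be a copy of $\Omega$ with one extra point $*$, and set

$$\mu_2=\tfrac12(\mu^\circ+\delta_*),\qquad w_2\mu_2=\lambda v\mu^\circ+(1-\lambda)\delta_*,\qquad\lambda=\frac G{G+\|v\|_{p_0}N}.$$

Take $d_2=|\Delta^\circ|$ on $\Omega$, $d_2(*)=0$ and $u_2=1$. Then $\int w_2d_2\,{\rm d}\mu_2=G$ and $\|w_2\|_{L^{p_0}(\mu_2)}\le2+2G/N$.

**World 2.** Lemma C.1 gives

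$$\|w\|_{p_0}\le10+\frac{8G}N\le\frac{18G}{N_0},\qquad\|\Delta_{q_2}\|_\alpha\le\frac{N_0}{2000\kappa}.$$

The assumed error bound is therefore at most $36G/2000<G/40$. Property 4 of the lemma yields claim 3 on an instance of world 1.

**World 1.** Let $0\le h'\le1$ with $\|h'\|_{L^\alpha(\mu_{\rm b})}\le t\le1$. Its restriction to $\Omega_1$ has $L^\alpha(\mu^\circ)$-norm at most $500\kappa t$. Hence

$$\langle w,h'\rangle\le2t+K^\circ(500\kappa t)\le502\,\kappa\,K^\circ(t).$$

For $t\ge1$ both coverage profiles equal one, so claim 1 holds. Claim 2 holds for $q_1$ by properties 1 and 2 of the lemma. □

### C.6 Proof of Theorem 6.3

**Sufficiency.** Apply Corollary 6.1 and Eq. (6) with $\delta=1/3$. On complete pairs, $\varepsilon_\xi=O(\sqrt{\ln m/m})$. Lowering the exponent only weakens the bound when $\mathrm{OPT}_p\le1$, and the bound is trivial when $\mathrm{OPT}_p>1$. For $m<16$, return any candidate and take $\epsilon_{p,m}=1$.

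**Necessity.** The inequality $\theta(p)\le\theta_{p_0}(p)$ holds exactly when $p_0'$ lies in

$$I_p:=\big[\,p'(2-1/\theta(p)),\ \ p'/\theta(p)\,\big].$$

Each $I_p$ contains $p'\ge1$. If these intervals intersect pairwise, the infimum of their right endpoints lies in all of them and in $[1,\infty)$. It then serves as $p_0'$.

It remains to show that an attainable $\theta$ cannot have two disjoint intervals. Suppose that $p,r\in P$ and a number $\beta$ satisfy

$$\frac{r'}{\theta(r)}<\beta<p'\Big(2-\frac1{\theta(p)}\Big)\le p'.\tag{15}$$

For small $G$, apply Lemma C.1 to the following branches.

- Branch 1 is $\{0,1\}$. The point $1$ has mass $G^{p'}$ under $\mu_1$ and mass $G$ under $w_1\mu_1$. Take $d_1=\mathbf 1_{\{1\}}$ and $u_1=1$.
- Branch 2 is a single point, with $d_2=G$ and $u_2=G^{p'-\beta}$.

Since $\|w_1\|_{L^p(\mu_1)}\le2$, world 1 satisfies

$$\|w\|_p\le10,\qquad\mathrm{OPT}_p\le10\,\|\Delta_{q_1}\|_{p'}\le10\,G^{2-\beta/p'}.$$

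World 2 satisfies

$$\|w\|_r\le6u_2^{-1/r'},\qquad\mathrm{OPT}_r\le\|w\|_r\|\Delta_{q_2}\|_{r'}\le6\,G^{\beta/r'}.$$

By Eq. (15), $\mathrm{OPT}_p^{\theta(p)}$ in world 1 and $\mathrm{OPT}_r^{\theta(r)}$ in world 2 are both $o(G)$ as $G\to0$.

Fix $G$ so small that both leading terms in Definition 4.1 are below $G/80$. The bounds on $\|w\|_p$ and $\|w\|_r$ do not depend on $m$, so both remainders are below $G/80$ for large $m$. The error is then below $G/40$ with probability at least $2/3$ throughout both worlds. This contradicts property 4 of Lemma C.1. □

### C.7 Proof of Theorem 6.4

**Instances.** There is one action. The states are an initial state $o$, a layer $\mathbb F_2^n\times\mathbb F_2$, and absorbing states $+$, $-$ and $Z$. An instance is indexed by a sign $\varsigma$ and a key $\sigma\in\mathbb F_2^n$. The layer state $(y,b)$ has label $b+\sigma\cdot y\in\mathbb F_2$. The transitions are as follows.

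- State $o$ moves to a uniformly random state with label $1$.
- Label $1$ moves to $\varsigma$ with probability $3/4$, and to $-\varsigma$ otherwise.
- Label $0$ moves to $-\varsigma$ or $Z$ with equal probability.

The rewards are $\pm1/2$ at $\pm$, $\varsigma$ at $Z$, and zero elsewhere. Both labels have expected next-state value $\varsigma H/4$. Thus $q^\pi$ depends only on $\varsigma$, and we take its two versions as the candidates. Since $J^\pi=\varsigma\gamma^2H/4$, the two normalized values differ by at least $1/(20H)$.

Let $u=\min\{1,n/(40m)\}$. The distribution $\mu_{\rm b}$ puts mass $u/4$ on $o$, spreads mass $u/4$ uniformly over the layer, and splits the rest equally between $+$ and $-$. State $Z$ is unreachable from $o$, so Assumption 3.1 holds.

The weight is at most $4$ at $\pm$. On $o$ and the layer it is at most $8/(Hu)$. Therefore

$$\|w\|_p\le4+8u^{-1/p'}/H.$$

Let $\mathcal F$ contain, for each instance, its weight and the residual of its incorrect candidate. Then $|\mathcal F|\le2^{n+2}$, and $\mathcal F$ is realizable and complete.

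**Indistinguishability.** Draw $\sigma$ uniformly. A uniformly random layer state moves to $(+,-,Z)$ with probabilities $(3/8,3/8,1/4)$ under either sign. Apart from the bits $b$, the observed data therefore have a law that does not depend on $\varsigma$.

The expected number of transitions involving the layer is $mu/2\le n/80$. By Markov's inequality, this number exceeds $n/2$ with probability at most $1/40$. The observed vectors $y$ are i.i.d. uniform. When there are at most $n/2$ of them, they are linearly dependent with probability at most $2^{-n/2}\le1/32$.

When they are linearly independent, the bits $b$ are uniform and independent of each other and of the remaining data. The two mixture laws are thus within total variation distance $1/40+1/32<1/3$.

**Conclusion.** If $(4+8u^{-1/p'}/H)\,\epsilon<1/(40H)$, the sign of the estimate would equal $\varsigma$ with probability at least $2/3$ under both mixtures. That would require total variation distance at least $1/3$. Hence

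$$\epsilon\ge\frac1{40\,(4H+8u^{-1/p'})}\ge c\min\{1/H,\ (n/m)^{1/p'}\}.\qquad\square$$
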